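# Multiteam Semantics of Marginal Identity in the Limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** Probabilistic teams were introduced as an idealisation of large multiteams. We determine what strict multiteam semantics actually becomes when all multiplicities are scaled by a growing factor $N$, for first-order logic with marginal identity atoms. For large $N$, satisfaction depends only on whether $N$ is a multiple of one number, the *period*, which for each fixed formula is computable in polynomial time. Probabilistic truth means that the period is nonzero. Truth for all large $N$ means that it is one.

Our main theorem states that, on finite structures with an ordered number sort, the periods of sentences are exactly the orders of elements of abelian groups with presentations definable in fixed-point logic with counting (FPC). On these structures the limit semantics therefore captures the classes that are FPC-reducible to linear Diophantine equations. This polynomial-time logic is strictly stronger than its probabilistic counterpart and incomparable with rank logic. We also show that, for a particular quantifier-free formula and multiteams with $n$ rows, model checking passes from NP-complete to polynomial time at scale $N=2^{\Theta(n)}$.

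## 1 Introduction

In team semantics a formula is evaluated on a set of assignments, so that dependencies between variables can serve as atoms [22]. Quantitative dependencies require more than a set. A *multiteam* gives each assignment a multiplicity [7, 11], and a *probabilistic team* gives it a probability [8]. The basic quantitative atom is the marginal identity atom $\vec x\approx\vec y$, which says that $\vec x$ and $\vec y$ have the same distribution. We write $\mathrm{FO}(\approx)$ for first-order logic with these atoms.

Durand, Hannula, Kontinen, Meier and Virtema [8] designed probabilistic team semantics with the intuition that a distribution should satisfy the same formulae as its sufficiently large discrete approximations. They sought a yardstick of expressivity for both settings. They also found a quantifier-free formula of $\mathrm{FO}(\approx)$ that is NP-hard on multiteams, and observed that their reduction breaks down on probabilistic teams. Hannula and Virtema [14] later proved that the probabilistic data complexity is polynomial.

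This leaves open which of the two behaviours large multiteams follow. We show that they follow neither. Say that a multiteam $\mathcal X$ satisfies $\phi$ *in the limit* if $N\mathcal X$ satisfies $\phi$ for all sufficiently large $N$.

**Example 1.** Evaluate $\forall x\exists y\,(E(x,y)\wedge xy\approx yx)$ in a simple graph, starting from $N$ copies of the empty assignment. The sentence says that the edges have nonnegative integer weights summing to $N$ at every vertex. For $N=1$ it asks for a perfect matching, and probabilistically it asks for a fractional one.

A triangle satisfies the sentence exactly for even $N$. There it is true probabilistically and false in the limit. A cubic graph without a perfect matching fails for $N=1$ and succeeds for $N=3$. It also succeeds for $N=2$: its adjacency matrix dominates a permutation matrix $\Pi$, and $\Pi+\Pi^{T}$ gives the weights. Since solutions can be added, the sentence is true in the limit.

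We work with strict multiteam semantics throughout and prove the following.

1. For each fixed formula, satisfaction by $N\mathcal X$ is eventually equivalent to divisibility of $N$ by a polynomial-time computable *period*. Truth in the limit is itself a compositional team semantics (Theorem 6).
2. On structures with an ordered number sort, the periods of sentences are exactly the orders of FPC-definable systems of linear equations. Hence the limit semantics captures FPC-reducibility to solvability over $\mathbb Z$, whereas the probabilistic semantics captures FPC. This is our main result (Theorems 7 and 10, Corollary 11).
3. Even without a number sort, a short sentence defines in the limit a class that no linear-algebraic logic over finite fields defines. On the other hand, the classes in item 2 defined in the limit are not closed under union, so they do not exhaust polynomial time (Theorems 12 and 14).
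4. For the NP-hard formula of [8] and multiteams with $n$ rows, hardness persists at every polynomial-time computable scale up to $2^{n/20}$. It disappears at scale $2^{O(n)}$ (Theorem 16).

*Previous work on the logics and methods involved:* Our model for an exact characterisation is the theorem of Galliani and Hella [9] relating inclusion logic to fixed-point logic. Hannula and Virtema [14] translate probabilistic $\mathrm{FO}(\approx)$ into linear programs and show that it captures polynomial time on ordered structures. Grädel and Wilke [11] relate multiteam logics to Presburger arithmetic.

Theorem 6 applies a known principle: at large scale, an integer program is governed by a cone and a lattice. It underlies the existence of designs of large index [13, 23] and the BLP+AIP algorithm of Brakensiek, Guruswami, Wrochna and Živný [4], whose pairs of rational and integer weights we borrow. Anderson, Dawar and Holm [1] placed linear programming in FPC. Atserias, Dawar and Ochremiak [2] simulated FPC by symmetric linear programs, building on Yannakakis [24]. Our Lemma 9 is a first-order uniform, integral version of their simulation, and the probabilistic half of Corollary 11 is essentially a logical form of these results.

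Theorem 12 uses the lower bounds of Lichter [15] and of Dawar, Grädel and Lichter [6]. Ó Conghaile [17] showed that integer equations can tell their structures apart. Theorem 14 uses the idea of playing two primes against each other, which Berkholz and Grohe [3] and Lichter and Pago [16] applied to particular relaxations. It also uses averaging over automorphisms, as in [12].

## 2 Definable systems of linear Diophantine equations

Structures are finite, nonempty and relational, and $0\in\mathbb N$. Let $\mathfrak A$ have universe $A$ of size $n$. Its *counting structure* $\mathfrak A^*$ is the disjoint union of $\mathfrak A$ and $(\{0,\dots,n\},\le)$. The set $A$ remains unordered. In $\mathfrak A^*$, first-order logic defines the two sorts, the numbers $0$ and $1$, and the lexicographic successor on tuples of numbers.

The logic FPC extends first-order logic over $\mathfrak A^*$ by inflationary fixed points and by counting formulae $\#x\,\theta=u$. Here $x$ ranges over $A$ and $u$ is a number [18].

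**Definition 2.** Let $\mathcal L$ be FO or FPC. An *$\mathcal L$-definable matrix* is given by two $\mathcal L$-formulae $\alpha^+(\vec i,\vec j,\vec w)$ and $\alpha^-(\vec i,\vec j,\vec w)$. In $\mathfrak A^*$, its rows and columns are the values of $\vec i$ and $\vec j$, and its entries are
$$M_{ij}=\#\{w:\alpha^+(i,j,w)\}-\#\{w:\alpha^-(i,j,w)\}.$$
A definable vector is the case of empty $\vec j$. A *definable system* $(M,b)$ consists of a definable matrix and a definable vector with the same rows. Its *order* $\operatorname{ord}_{\mathfrak A}(M,b)$ is the number $d\in\mathbb N$ such that
$$\{N\in\mathbb Z: Mz=Nb\text{ for some integer vector }z\}=d\mathbb Z .$$

Thus $d$ is the order of $b$ in the abelian group presented by the columns of $M$, with $0$ standing for infinite order. The system $Mz=b$ is solvable over $\mathbb Q$ iff $d\ne0$, and over $\mathbb Z$ iff $d=1$. A class is *FPC-reducible to linear Diophantine equations* if it equals $\{\mathfrak A:\operatorname{ord}_{\mathfrak A}(M,b)=1\}$ for some FPC-definable system.

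We describe systems by finitely many families of unknowns and equations, each indexed by a definable set of tuples. Tagging and padding the indices with $0$ and $1$ merges these families into one matrix, whose unused rows and columns are zero.

We use two published results.

**Fact A** ([20]). Feasibility of rational linear inequalities is decidable in polynomial time. A basis for the lattice of integer solutions of a homogeneous integer linear system is computable in polynomial time. In particular, the order $d$ of $(M,b)$ and an integer solution of $Mz=db$ can be computed in polynomial time, and so have polynomially many bits.

**Fact B** ([1]). Feasibility of rational linear inequalities, with unordered sets of unknowns and constraints, is definable in FPC.

Since FPC is closed under interpretations with parameters, Fact B applies to FPC-definable systems of inequalities, also with parameters.

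## 3 Limit semantics

### 3.1 Multiteams and probabilistic teams

Formulae of $\mathrm{FO}(\approx)$ are built with $\wedge,\vee,\exists,\forall$ from first-order literals and atoms $\vec x\approx\vec y$, where $|\vec x|=|\vec y|$. We rename bound variables so that each quantifier introduces a fresh one.

Let $W$ be one of the additive monoids $\mathbb N$, $\mathbb Q_{\ge0}$ and
$$\mathbb L=\{(0,0)\}\cup(\mathbb Q_{>0}\times\mathbb Z).$$
In each of them, a sum is zero only if all its terms are. A *$W$-team* with variable domain $D$ is a function $\mathcal X$ from the assignments $D\to A$ to $W$.

**Definition 3.** The relation $\mathfrak A\models_{\mathcal X}\psi$ is defined as follows.

- A literal holds if $\mathcal X(s)=0$ for every $s$ that falsifies it.
- $\vec x\approx\vec y$ holds if $\sum_{s(\vec x)=\vec a}\mathcal X(s)=\sum_{s(\vec y)=\vec a}\mathcal X(s)$ for all $\vec a$.
- $\theta\wedge\eta$ holds if both $\theta$ and $\eta$ hold.
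- $\theta\vee\eta$ holds if $\mathcal X=\mathcal Y+\mathcal Z$ with $\mathfrak A\models_{\mathcal Y}\theta$ and $\mathfrak A\models_{\mathcal Z}\eta$.
- $\forall x\theta$ holds if $\mathfrak A\models_{\mathcal Y}\theta$, where $\mathcal Y(s(a/x))=\mathcal X(s)$ for all $s$ and $a$.
- $\exists x\theta$ holds if $\mathfrak A\models_{\mathcal Y}\theta$ for some $\mathcal Y$ with $\sum_a\mathcal Y(s(a/x))=\mathcal X(s)$ for all $s$.

For $W=\mathbb N$ this is strict multiteam semantics [11, Definition 6], and we put $|\mathcal X|=\sum_s\mathcal X(s)$. The lax existential quantifier displayed in [8] may duplicate rows and thereby change the distribution of the old variables. The strict quantifier is the one that matches the probabilistic clause.

For $W=\mathbb Q_{\ge0}$, satisfaction is invariant under positive scaling. Dividing each nonzero team by its total weight turns the clauses into the probabilistic semantics of [8]. We write $\operatorname{Prob}(\mathcal X)=\mathcal X/|\mathcal X|$.

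First-order formulae are *flat*: they hold in a multiteam iff they hold for every assignment of positive multiplicity [11]. For first-order $\delta$, let $\delta\to\psi$ abbreviate $\neg\delta\vee(\delta\wedge\psi)$, with $\neg\delta$ in negation normal form. It says that the rows satisfying $\delta$ together satisfy $\psi$.

### 3.2 Large multiteams

**Definition 4.** For a nonzero multiteam $\mathcal X$, the *scales* and the *period* of $\phi$ are
$$\operatorname{Sc}(\mathfrak A,\mathcal X,\phi)=\{N\in\mathbb N:\mathfrak A\models_{N\mathcal X}\phi\},\qquad
\operatorname{per}(\mathfrak A,\mathcal X,\phi)=\gcd\operatorname{Sc}(\mathfrak A,\mathcal X,\phi),$$
where $\gcd\{0\}=0$. We write $\mathfrak A\models^\infty_{\mathcal X}\phi$ if all sufficiently large numbers are scales. For a sentence, $\mathcal X$ is one copy of the empty assignment and is omitted.

If the multiplicities in $\mathcal X$ have greatest common divisor $1$, its positive multiples are exactly the discrete approximations of $\operatorname{Prob}(\mathcal X)$ in the sense of [8].

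We next write the semantics as a homogeneous linear system $\operatorname{Eq}(\mathfrak A,\mathcal X,\phi)$. It has an unknown $t$ and unknowns $y_\psi(s)$. Here $\psi$ is an occurrence of a subformula, and $s$ extends an assignment in the support of $\mathcal X$ to the variables quantified above $\psi$. The equations are $y_\phi(s)=\mathcal X(s)\,t$ and

$$
\begin{array}{ll}
y_\psi(s)=0 & \text{if }\psi\text{ is a literal that }s\text{ falsifies},\\
\sum_{s(\vec x)=\vec a}y_\psi(s)=\sum_{s(\vec z)=\vec a}y_\psi(s) & \text{if }\psi\text{ is }\vec x\approx\vec z,\\
y_\psi(s)=y_\theta(s)=y_\eta(s) & \text{if }\psi\text{ is }\theta\wedge\eta,\\
y_\psi(s)=y_\theta(s)+y_\eta(s) & \text{if }\psi\text{ is }\theta\vee\eta,\\
y_\psi(s)=y_\theta(s(a/x))\text{ for all }a & \text{if }\psi\text{ is }\forall x\theta,\\
y_\psi(s)=\sum_a y_\theta(s(a/x)) & \text{if }\psi\text{ is }\exists x\theta.
\end{array}
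$$

**Lemma 5.** *For $\kappa\in W$, the $W$-team $s\mapsto\mathcal X(s)\kappa$ satisfies $\phi$ iff $\operatorname{Eq}(\mathfrak A,\mathcal X,\phi)$ has a solution in $W$ with $t=\kappa$.*

*Proof.* A solution lists the teams that Definition 3 passes to the subformulae. These teams vanish on extensions of assignments of weight zero, because a zero sum in $W$ has only zero terms. ∎

**Theorem 6.** *Let $\phi\in\mathrm{FO}(\approx)$ have quantifier rank $k$. There is a constant $c$, depending only on $\phi$, such that the following hold for all $\mathfrak A$ and all nonzero multiteams $\mathcal X$, with $d=\operatorname{per}(\mathfrak A,\mathcal X,\phi)$.*

1. *For $N\ge 2^{c|\mathcal X||A|^k}$, we have $\mathfrak A\models_{N\mathcal X}\phi$ iff $d$ divides $N$.*
2. *For fixed $\phi$, the number $d$ is computable in polynomial time, even when multiplicities are given in binary.*
3. *$\operatorname{Prob}(\mathcal X)$ satisfies $\phi$ iff $d\neq0$.*
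4. *$\mathfrak A\models^\infty_{\mathcal X}\phi$ iff $d=1$ iff the $\mathbb L$-team $s\mapsto(\mathcal X(s),\mathcal X(s))$ satisfies $\phi$.*

*Proof.* Write $\operatorname{Eq}(\mathfrak A,\mathcal X,\phi)$ as $My=0$. Let $m$ be the number of unknowns and $\sigma$ the sum of the absolute values of the entries of $M$. Both are $O(|\mathcal X||A|^k)$. Let $C$ be the cone of nonnegative real solutions and $\Lambda=C\cap\mathbb Z^m$. By Lemma 5, the scales are the $t$-coordinates of the vectors in $\Lambda$, so they form an additive monoid.

(1) By Cramer's rule, each extreme ray of $C$ is spanned by an integer vector whose nonzero entries are absolute values of minors of $M$. A minor is bounded by the product of the $\ell_1$-norms of its columns, hence by $2^\sigma$.

By Carathéodory's theorem, each $y\in\Lambda$ is a nonnegative combination $\sum\lambda_ir_i$ of at most $m$ such vectors. The remainder $y-\sum\lfloor\lambda_i\rfloor r_i$ lies in $\Lambda$ and has entries at most $B=m2^\sigma$. So the monoid of scales is generated by its members that are at most $B$.

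If $d=0$, there is no positive scale and the claim holds. Otherwise fix a generator $g$ with $0<g\le B$. The generators span the group $d\mathbb Z/g\mathbb Z$, which has at most $g$ elements. Each of its elements is therefore represented by a sum of fewer than $g$ generators, and this sum is less than $B^2$. Adding copies of $g$ shows that every multiple of $d$ from $B^2$ onwards is a scale.

(2) Let $J$ be the set of coordinates that are positive somewhere on $C$. Then
$$j\in J\iff My=0,\ y\ge0,\ y_j\ge1\text{ is feasible}.\tag{1}$$
Adding rational witnesses and clearing denominators gives $y^*\in\Lambda$ with support exactly $J$. If $z$ is an integer solution supported in $J$, then $z+ay^*\in\Lambda$ for large $a$. So $z$ is a difference of two vectors in $\Lambda$. It follows that
$$d\mathbb Z=\{z_t: z\in\mathbb Z^m,\ Mz=0,\ z_j=0\text{ for all }j\notin J\}.\tag{2}$$
By Fact A we can compute first $J$ and then $d$.

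(3) A solution in $\mathbb Q_{\ge0}$ with $t=1$ exists iff a solution in $\mathbb N$ with $t>0$ exists.

(4) The first equivalence follows from part 1. A solution in $\mathbb L$ with $t=(1,1)$ consists of a rational $r\in C$ and an integer solution $z$ with $r_t=z_t=1$ and $\operatorname{supp}z\subseteq\operatorname{supp}r$. By equation (2), such a pair forces $d=1$. Conversely, if $d=1$ then $t\in J$. Take $r=y^*/y^*_t$, and take $z$ from equation (2). ∎

The limit object is thus a probability distribution together with signed integer multiplicities on its support. The next two sections determine how much the integer component can express.

## 4 Translation from $\mathrm{FO}(\approx)$ to definable systems

**Theorem 7.** *For every sentence $\phi\in\mathrm{FO}(\approx)$ over counting structures there is an FPC-definable system $(M,b)$ such that $\operatorname{per}(\mathfrak A^*,\phi)=\operatorname{ord}_{\mathfrak A}(M,b)$ for all $\mathfrak A$.*

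*Proof.* The unknowns and equations of $\operatorname{Eq}(\mathfrak A^*,\phi)$ form finitely many families indexed by tuples. Its coefficients are determined by literals and by equalities between entries of these tuples. Its matrix is therefore FO-definable. By equation (1) and Fact B, the set $J$ is FPC-definable.

Let $(M,b)$ consist of the equations of $\operatorname{Eq}(\mathfrak A^*,\phi)$, the equations $z_j=0$ for $j\notin J$, and the equation $z_t=1$. By equation (2), its order is the period. ∎

## 5 Translation from definable systems to $\mathrm{FO}(\approx)$

The converse has to overcome two difficulties. The sentence must evaluate an FPC formula and use the result as a coefficient, without introducing divisibility conditions of its own. It must also represent integer solutions that may be exponentially larger than the scale $N$. We use an intermediate formalism.

A *program* is an FO-definable matrix $P$ with a distinguished FO-definable column $t$. An *$N$-solution* is an integer vector $y$ with $Py=0$, $y_t=N$ and $0\le y_j\le N$ for all $j$.

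**Lemma 8.** *For every program there is a sentence $\phi$, containing a single marginal identity atom, such that $N\in\operatorname{Sc}(\mathfrak A^*,\phi)$ iff the program has an $N$-solution in $\mathfrak A^*$.*

*Proof.* Let $\alpha^\pm$ define $P=P^+-P^-$, and let $\tau(\vec j)$ define $t$. Put
$$
\begin{aligned}
\delta&:=(\alpha^+\wedge p=1\wedge q=0)\vee(\alpha^-\wedge p=0\wedge q=1),\\
\phi&:=\forall\vec j\,\Big(\neg\tau(\vec j)\vee\forall\vec i\,\forall\vec w\,\forall p\,\forall q\,\big(\delta\to\vec i\,p\approx\vec i\,q\big)\Big).
\end{aligned}
$$
After the first block of quantifiers, every column $j$ occurs $N$ times. A split sends $y_j$ of these copies to the right, where $0\le y_j\le N$. The left disjunct holds iff $y_t=N$.

Among the rows selected by $\delta$, the tuple $\vec i\,p$ takes the value $(i,1)$ exactly $(P^+y)_i$ times. The tuple $\vec i\,q$ takes it $(P^-y)_i$ times. For the value $(i,0)$ the two counts are exchanged, and no other values occur. So the atom holds iff $Py=0$. ∎

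Fix $N\ge1$, and call a value *Boolean* if it is $0$ or $N$. We use three abbreviations in programs. Each use introduces new auxiliary unknowns.

- $u\le v$ stands for the equation $u+s=v$.
- $\bar g$ is an unknown subject to $g+\bar g=t$.
- $g*y$ is an unknown $p$ subject to $p+p'=y$, $\;p\le g$ and $p'\le\bar g$.

If $g$ is Boolean, the last constraints have a unique solution for each $y\in\{0,\dots,N\}$. In it, $g*y=y$ if $g=N$, and $g*y=0$ if $g=0$.

**Lemma 9.** *For every FPC formula $\psi(\vec x)$ there is a program, with unknowns $[\psi](\vec a)$ among others, such that the following holds for all $\mathfrak A$ and $N\ge1$. The program has an $N$-solution. In every $N$-solution, $[\psi](\vec a)$ equals $N$ if $\mathfrak A^*\models\psi(\vec a)$, and equals $0$ otherwise.*

*Proof.* For the induction we allow free relation variables $R$, represented by input unknowns $[R](\vec c)$. We show that every Boolean assignment to the inputs extends to an $N$-solution, and that every such extension has the correct outputs. Programs for subformulae share only $t$ and their inputs.

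*Atoms and connectives.* For an atom we equate $[\psi](\vec a)$ with $t$, with $0$, or with an input. The choice is first-order definable. Negation is computed by $\bar g$ and conjunction by $g*g'$.

*Existential quantification.* Let $\psi=\exists x\theta$. For each $\vec a$ write $g_e=[\theta](\vec a,e)$ and $o=[\psi](\vec a)$. With new unknowns $w_e$, impose
$$o=\sum_e w_e,\qquad w_e\le g_e\le o\quad\text{for all }e .$$
If all $g_e$ vanish, then $o=0$. If some $g_e=N$, then $o=N$, and this is attained by setting that $w_e$ to $N$ and the others to $0$.

*Counting.* Let $\psi$ be $\#x\,\theta=u$. For each $\vec a$, with $g_e$ as above, introduce $z_0,\dots,z_n$ and impose
$$\sum_{l=0}^n z_l=t,\qquad \sum_{e\in A}g_e*z_l=l\,z_l\quad(0\le l\le n).$$
The coefficient $l$ is permitted by Definition 2, since it counts the numbers below $l$. Suppose that exactly $r$ of the $g_e$ equal $N$. The second family then says $(r-l)z_l=0$. Its only solution with sum $N$ has $z_r=N$ and all other $z_l=0$. Equate $[\psi](\vec a)$ with $z_l$, where $l$ is the value of $u$.

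*Fixed points.* Let $\psi$ apply the inflationary fixed point of $\theta(R,\vec x,\vec z)$, where $R$ has arity $r$ and $\vec z$ are parameters. The iteration is stable after $(2n+1)^r$ steps, hence after $H=(n+1)^{2r+1}-1$ steps. Code the numbers $0,\dots,H$ by $(2r+1)$-tuples from the number sort.

For each value $\vec c$ of $\vec z$ and each $l\le H$, introduce unknowns $R_{\vec c,l}(\vec a)$. For $l<H$, take a separate copy of the program for $\theta$ whose $R$-inputs are the $R_{\vec c,l}$. Impose $R_{\vec c,0}(\vec a)=0$. Using the connectives above, make $R_{\vec c,l+1}(\vec a)$ the disjunction of $R_{\vec c,l}(\vec a)$ and the output of that copy at $(\vec a,\vec c)$.

By induction on $l$, the constraints up to stage $l$ are solvable, and they force $R_{\vec c,l}$ to code the $l$-th stage. The outputs are read from $R_{\vec c,H}$. Making the copies only prefixes $(\vec c,l)$ to the indices, and the successor of $l$ is first-order definable. So the result is again a program. ∎

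**Theorem 10.** *For every FPC-definable system $(M,b)$ there is a sentence $\phi\in\mathrm{FO}(\approx)$, containing a single marginal identity atom, such that $\operatorname{per}(\mathfrak A^*,\phi)=\operatorname{ord}_{\mathfrak A}(M,b)$ for all $\mathfrak A$.*

*Proof.* Let $\alpha^\pm$ define $M$ and let $\beta^\pm$ define $b$. Start with the programs that Lemma 9 gives for these four formulae.

For an unknown $u$, let $\operatorname{Test}(u)$ consist of new unknowns $x_j,x'_j$ and, for each row $i$, the equation
$$\sum_{j,w}\Big([\alpha^+]*x_j-[\alpha^-]*x_j-[\alpha^+]*x'_j+[\alpha^-]*x'_j\Big)=\sum_w\Big([\beta^+]*u-[\beta^-]*u\Big).$$
The omitted arguments are $(i,j,w)$ on the left and $(i,w)$ on the right. These equations have FO-definable coefficients. By Lemma 9, in an $N$-solution they say precisely that $M(x-x')=ub$. Hence $\operatorname{Test}(u)$ can be satisfied iff $Mz=ub$ has an integer solution with $\|z\|_\infty\le N$.

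Write $d=\operatorname{ord}_{\mathfrak A}(M,b)$. We cannot simply impose $\operatorname{Test}(t)$, since the solutions for $u=N$ may all exceed $N$. Instead we split $N$ into a quotient and a remainder, and test both.

By Fact A there is a constant $h$, independent of $\mathfrak A$, with the following property. For $H=(n+1)^h-1$, the system $Mz=db$ has an integer solution $z^0$ with $\|z^0\|_\infty\le2^H$. Add unknowns $v,u_0,\dots,u_H$, indexed by $h$-tuples of numbers, and impose
$$t=u_0+v,\qquad u_l=2u_{l+1}\ \ (l<H),\qquad \operatorname{Test}(u_H),\qquad \operatorname{Test}(v).$$
Let $\phi$ be the sentence that Lemma 8 gives for the resulting program.

Suppose that there is an $N$-solution with $N\ge1$. The tests give $u_H,v\in d\mathbb Z$, so $N=2^Hu_H+v\in d\mathbb Z$. In particular, if $d=0$ then there is no positive scale, and the period is $0$.

Now let $d>0$, and let $N\ge4^H$ be a multiple of $d$. Write $N/d=2^Ha+r$ with $0\le r<2^H$. Put $u_l=2^{H-l}da$ and $v=dr$. All these values lie in $\{0,\dots,N\}$. The vectors $az^0$ and $rz^0$ satisfy the two tests, because
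$$\|az^0\|_\infty\le2^Ha\le N,\qquad\|rz^0\|_\infty\le4^H\le N.$$
So every scale is a multiple of $d$, and every large multiple of $d$ is a scale. The period is $d$. ∎

**Corollary 11.** *Let $\mathcal K$ be a class of finite structures.*

1. *$\mathcal K=\{\mathfrak A:\mathfrak A^*\models^\infty\phi\}$ for some sentence $\phi\in\mathrm{FO}(\approx)$ iff $\mathcal K$ is FPC-reducible to linear Diophantine equations.*
2. *$\mathcal K=\{\mathfrak A:\mathfrak A^*\text{ satisfies }\phi\text{ probabilistically}\}$ for some sentence $\phi\in\mathrm{FO}(\approx)$ iff $\mathcal K$ is definable in FPC.*

*Every class of the second kind is also of the first kind.*

*Proof.* By Theorems 6, 7 and 10, the two semantics define exactly the conditions $\operatorname{ord}=1$ and $\operatorname{ord}\ne0$ on FPC-definable systems. This proves part 1. The condition $\operatorname{ord}\neq0$ is solvability over $\mathbb Q$, which is FPC-definable by Fact B. Conversely, given an FPC sentence, take the single equation $0=b$, where $b$ is $0$ if the sentence holds and $1$ otherwise. Its order is $1$ in the first case and $0$ in the second. ∎

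## 6 Limit semantics vs. linear-algebraic logics

Let $\mathrm{LA}^\omega$ be the infinitary finite-variable logic with all linear-algebraic operators over finite fields of all characteristics. It contains FPC and rank logic [6].

We recall the structures of [6, 15], which generalise those of Cai, Fürer and Immerman [5]. Let $G$ be a connected, regular, ordered graph of degree at least $2$, and let $\lambda$ label its edges by elements of $\mathbb Z_{2^i}$. For a vertex $u$, let $B_u$ be the set of functions $a$ from the neighbours of $u$ to $\mathbb Z_{2^i}$ with $\sum_va(v)=0$.

The universe of $\mathrm{CFI}[G,i,\lambda]$ is the disjoint union of the sets $B_u$. The structure has a preorder whose classes are the $B_u$, and we write $\sim$ for the associated equivalence. It also has the symmetric relation
$$I=\{(a,b)\in B_u\times B_v: uv\text{ is an edge and }a(v)+b(u)=\lambda(uv)\}.$$
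Two further relations, both preorders on pairs, do not depend on $\lambda$. From them each relation $C_{uv}=\{(a,b)\in B_u^2:a(v)+1=b(v)\}$ is first-order definable with a bounded number of variables.

**Fact C** ([6, Theorems 1 and 7], with the regular graphs used in the proof there). For every $k$ there are $G,i,\lambda,\lambda'$ with $\sum\lambda'=\sum\lambda+2^{i-1}$ such that $\mathrm{CFI}[G,i,\lambda]$ and $\mathrm{CFI}[G,i,\lambda']$ satisfy the same $k$-variable sentences of $\mathrm{LA}^\omega$.

We may assume that $\sum\lambda=0$. Indeed, composing $I$ on one edge $uv$ with a power of $C_{uv}$ subtracts any prescribed constant from both sums. This redefinition of $I$ is first-order, with a number of variables independent of $G$ and $i$, so it costs only a constant in $k$.

**Theorem 12.** *Let $\chi$ be the sentence*
$$\forall x\exists y\Big(x\sim y\ \wedge\ \forall x'\big(x'\sim x\to xy\approx x'y\big)\ \wedge\ \forall z\forall y'\big((I(y,z)\wedge I(y',z)\wedge y'\sim y)\to y'z\approx zy'\big)\Big).$$
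*Then $\mathrm{CFI}[G,i,\lambda]\models^\infty\chi$ iff $\sum\lambda=0$. Consequently the class $\{\mathfrak A:\mathfrak A\models^\infty\chi\}$, defined without a number sort, is not definable in $\mathrm{LA}^\omega$.*

*Proof.* All the sets $B_u$ have the same size $\beta$. At scale $N$, let $w(x,a)$ be the number of copies of $x$ that choose $y=a$. The first conjunct confines $w$ to pairs with $x\sim a$. The second says that $\beta\,w(x,a)=\sum_{x''\sim a}w(x'',a)$ for all such pairs. Together they say that the choice is given by weights $w(a)$, independent of $x$, with $\sum_{a\in B_u}w(a)=N$ for every $u$.

Let $w(u,v,r)$ be the total weight of those $a\in B_u$ with $a(v)=r$. In the third conjunct, a pair $(a,b)\in I\cap(B_u\times B_v)$ occurs as the value of $y'z$ exactly $\beta\,w(u,v,a(v))$ times. Pairs outside $I$ do not occur. So this conjunct says that
$$w(u,v,r)=w(v,u,\lambda(uv)-r)\quad\text{for all edges }uv\text{ and all }r.\tag{3}$$

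Suppose that (3) holds, and put $\mu(u,v)=\sum_{a\in B_u}w(a)\,a(v)\in\mathbb Z_{2^i}$. Then $\mu(u,v)+\mu(v,u)=N\lambda(uv)$. By the definition of $B_u$, we also have $\sum_v\mu(u,v)=0$. Summing over all edges gives $N\sum\lambda=0$. For odd $N$ this forces $\sum\lambda=0$.

Conversely, let $\sum\lambda=0$. There are $a_u\in B_u$ with $(a_u,a_v)\in I$ for every edge $uv$. To find them, choose compatible values on the edges outside a spanning tree and solve from the leaves towards the root. The condition at the root holds because $\sum\lambda=0$. Giving weight $N$ to each $a_u$ satisfies (3) at every scale $N$.

The last claim follows from Fact C. ∎

We now show what the limit semantics cannot express. For $q\in\{2,3\}$, let $S_q$ be a binary and $R_q$ a 4-ary relation symbol. Let $\mathcal K_q$ be the class of $\{S_2,R_2,S_3,R_3\}$-structures for which the following system is solvable modulo $q$:
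$$x_b=x_a+1\ \text{ for }(a,b)\in S_q,\qquad x_{a_1}+x_{a_2}=x_{a_3}+x_{a_4}\ \text{ for }(a_1,\dots,a_4)\in R_q .$$

Consider the $m\times m$ toroidal grid, $m\ge3$, with its edges directed rightwards and upwards. Let $E$ be its edge set, and fix a vertex $o$. For $f\in\mathbb Z_q^E$, let $\partial f(v)$ be the outflow minus the inflow at $v$. Write $1_v$ for the indicator function of $v$.

For $c\in\{0,1\}$, the structure $\mathfrak T_{q,c}$ has universe $E\times\mathbb Z_q$ and the following relations.

- $S_q$ consists of the pairs $((e,a),(e,a+1))$.
- For each vertex $v$, let $e_1,e_2$ be the edges leaving $v$ and $e_3,e_4$ those entering it, with the horizontal edge first in each pair. Then $R_q$ contains the tuples $((e_1,a_1),\dots,(e_4,a_4))$ with $a_1+a_2-a_3-a_4=c\,1_o(v)$.

The solutions of the associated system are the maps $x_{(e,a)}=a-f(e)$ with $\partial f=c\,1_o$. Since $\sum_v\partial f(v)=0$, a solution exists iff $c=0$.

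**Lemma 13.** *Let $\phi\in\mathrm{FO}(\approx)$ be a sentence of quantifier rank $k$, let $m>2k$, and let $\mathfrak B$ be any structure. Write $\mathfrak A_c$ for the disjoint union of $\mathfrak T_{q,c}$ and $\mathfrak B$. If $N\in\operatorname{Sc}(\mathfrak A_0,\phi)$, then $q^rN\in\operatorname{Sc}(\mathfrak A_1,\phi)$ for some $r$.*

*Proof.* Each $f\in\mathbb Z_q^E$ acts on the common universe by $(e,a)\mapsto(e,a+f(e))$, fixing $B$ pointwise. We write $s\pm f$ for the induced action on tuples and assignments. The group $\Gamma=\ker\partial$ has order $q^r$ for some $r$, and acts by automorphisms of $\mathfrak A_0$. Take a solution of $\operatorname{Eq}(\mathfrak A_0,\phi)$ in $\mathbb N$ with $t=N$, and add up its $\Gamma$-translates. The result is a $\Gamma$-invariant solution $y$ with $t=q^rN$. We transfer it to $\mathfrak A_1$.

Let $s$ be a tuple with at most $k$ distinct entries. Call a vertex *free for $s$* if neither its row nor its column contains an endpoint of an edge occurring in $s$. Free vertices exist because $m>2k$. Say that $f$ *fits* $s$ if $\partial f=1_o-1_v$ for some free $v$. A unit flow along a path from $o$ to $v$ is an example. If $f$ fits $s$, it also fits every tuple formed from entries of $s$. We make two observations.

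(a) *If $f$ fits $s$, then $s$ satisfies the same literals in $\mathfrak A_1$ as $s-f$ does in $\mathfrak A_0$.* Only $R_q$ needs checking. If the four edges at a vertex $u$ occur in $s$, then $u\ne v$, and so $\partial f(u)=1_o(u)$.

(b) *If $f$ and $f'$ fit $s$, then $s-f$ and $s-f'$ lie in the same $\Gamma$-orbit.* Let $v$ and $v'$ be the corresponding free vertices. Let $p$ be a unit flow from $v$ to $v'$ along the row of $v$ and the column of $v'$. It vanishes on the edges occurring in $s$. Hence $f+p-f'$ belongs to $\Gamma$ and maps $s-f$ to $s-f'$.

By (b) we may define $y'_\psi(s)=y_\psi(s-f)$, for any $f$ that fits $s$. We keep the value of $t$. The equations for literals hold by (a). The initial equation and those for $\wedge$, $\vee$ and $\forall$ hold because a single $f$ fits all assignments in one such equation.

For the remaining equations, let $\vec b$ have at most $k$ distinct entries and let $f_0$ fit $\vec b$. We claim that
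$$\sum_{s(\vec x)=\vec b}y'_\psi(s)=\sum_{s(\vec x)=\vec b-f_0}y_\psi(s).\tag{4}$$
Partition the assignments into orbits under the whole group $\mathbb Z_q^E$, and consider one orbit $O$. A single $f$ fits all its members. If no $s\in O$ has $s(\vec x)=\vec b$, then $O$ contributes to neither side. Otherwise $f$ fits $\vec b$, and the contribution of $O$ to the left side is the sum of $y_\psi(s)$ over those $s\in O$ with $s(\vec x)=\vec b-f$. By (b), an element of $\Gamma$ maps $\vec b-f$ to $\vec b-f_0$. It preserves $O$ and $y$, so the two contributions agree. This proves (4).

Applying (4) to both sides of a marginal identity equation shows that $y'$ satisfies it. If $\vec b$ has more than $k$ distinct entries, both sides are empty sums. Finally, for a subformula $\exists x\theta$, apply (4) to $\theta$, with $\vec x$ listing the variables quantified before $x$. ∎

**Theorem 14.** *On counting structures, $\mathcal K_2$ and $\mathcal K_3$ are definable in the limit semantics of $\mathrm{FO}(\approx)$, but $\mathcal K_2\cup\mathcal K_3$ is not.*

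*Proof.* Adding $q$ times a new unknown to each equation turns the system for $\mathcal K_q$ into a definable system over $\mathbb Z$. So Corollary 11 applies to $\mathcal K_2$ and $\mathcal K_3$.

Suppose that $\phi$ defines the union, and take $m$ large enough for Lemma 13. Let $\mathfrak D_{a,b}=(\mathfrak T_{2,a}\sqcup\mathfrak T_{3,b})^*$. All four of these structures have the same number sort.

Since $\mathfrak D_{0,1}\models^\infty\phi$, some power of $2$ is a scale for $\mathfrak D_{0,1}$. By Lemma 13, some power of $2$ is a scale for $\mathfrak D_{1,1}$. Starting from $\mathfrak D_{1,0}$, we find in the same way that some power of $3$ is a scale for $\mathfrak D_{1,1}$. Thus $\operatorname{per}(\mathfrak D_{1,1},\phi)=1$, and $\mathfrak D_{1,1}\models^\infty\phi$ by Theorem 6. But neither system is solvable in $\mathfrak D_{1,1}$, a contradiction. ∎

The class $\mathcal K_2\cup\mathcal K_3$ is definable with rank operators over $\mathbb F_2$ and $\mathbb F_3$. The sentence $\chi$ can be used on counting structures by relativising its quantifiers to $A$. We obtain the following.

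**Corollary 15.** *For sentences on counting structures,*
$$\mathrm{FPC}\ \equiv\ \text{probabilistic }\mathrm{FO}(\approx)\ <\ \text{limit }\mathrm{FO}(\approx)\ <\ \mathrm{PTIME}.$$
*Limit $\mathrm{FO}(\approx)$ is incomparable with rank logic and with $\mathrm{LA}^\omega$.*

## 7 Complexity of $\mathrm{FO}(\approx)$ in small vs. large multiteams

We finally determine how large a multiteam must be for the limit behaviour to set in. We use the formula shown to be NP-hard in [8], in which $0$ is a distinguished value:
$$\phi_0:=\ \mathtt{set}\ne0\ \vee\ (\mathtt{element}\approx\mathtt{left}\ \wedge\ \mathtt{set},\mathtt{right}\approx\mathtt{set},\mathtt{left}).$$

The encoding in [8] turns an indexed family $\mathcal S$ of nonempty subsets of a set $U$ into a multiteam over $(\mathtt{element},\mathtt{set},\mathtt{left},\mathtt{right})$. There is a row $(a,0,0,0)$ for each $a\in U$. There is also a row $(0,S,a,a')$ for each $a\in S\in\mathcal S$, where $a'$ follows $a$ in a fixed cyclic order on $S$.

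At scale $N$, all copies of the rows of the first kind must go to the right disjunct. The second atom forces all rows belonging to one set $S$ to go there with a common multiplicity $y_S$. The first atom then says that
$$\sum_{S\ni a}y_S=N\quad\text{for all }a\in U.\tag{5}$$
So $N$ is a scale iff (5) has a solution in $\mathbb N$. The bounds $y_S\le N$ follow from (5).

Consequently $\phi_0$ can express any system of equations of the form "a sum of distinct unknowns equals $N$". This takes one row per equation and one row per occurrence of an unknown. Adding copies of the row $(0,0,0,0)$ does not change the scales.

Let $g$ be a positive integer function such that $g(n)$ is computable, in binary, in time polynomial in $n$. The problem $\mathrm{MC}_g$ asks, for a multiteam $\mathcal X$ given as a list of $n$ rows, whether $g(n)\mathcal X$ satisfies $\phi_0$.

**Theorem 16.** *There is a constant $c$ such that the following hold for every such $g$.*

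1. *If $g(n)\le2^{n/20}$ for all $n$, then $\mathrm{MC}_g$ is NP-complete.*
2. *If $g(n)\ge2^{cn}$ for all $n$, then $\mathrm{MC}_g$ is in PTIME.*

*Moreover, for every $h$ there is a multiteam with $10h+10$ rows whose positive scales for $\phi_0$ are exactly the numbers $N\ge2^h$.*

*Proof.* Part 2 is Theorem 6 with $k=0$. For the other claims, consider the following equations, in which $\bar u_l$ denotes an ordinary unknown:
$$
\begin{array}{lll}
u_l+\bar u_l=N & & (0\le l\le h),\\
u'_l+\bar u_l=N, & u_l+u'_l+\bar u_{l+1}=N & (0\le l<h),\\
u_h+v=N, & \bar u_h+v+w=N. &
\end{array}
$$
They take $3(h+1)+7h+7=10h+10$ rows. The first two lines give $u_{l+1}=2u_l$, and the last gives $2(N-u_h)\le N$. Hence a value $u_0\in\mathbb N$ extends to a solution iff
$$N/2\le2^hu_0\le N.\tag{6}$$
For $N>0$ such a value exists iff $N\ge2^h$, in which case $u_0=\lfloor N/2^h\rfloor$ works. This proves the last claim.

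For part 1, membership in NP follows by guessing the split in binary. For hardness we reduce from exact cover [10]. Given $(U,\mathcal S)$, put
$$e=2|U|+\sum_{S\in\mathcal S}|S|,\qquad n=2(e+10),\qquad N=g(n),\qquad h=\lfloor\log_2N\rfloor .$$
Since $2^h\le N<2^{h+1}$, condition (6) is equivalent to $u_0=1$. To the equations above, add
$$\bar u_0+\sum_{S\ni a}y_S=N\qquad(a\in U).$$
These say that $\sum_{S\ni a}y_S=1$ for all $a$. So the whole system is solvable iff $(U,\mathcal S)$ has an exact cover.

The system takes $10h+10+e$ rows, which is at most $n$ because $h\le n/20$. Pad it to exactly $n$ rows with copies of $(0,0,0,0)$. The construction runs in polynomial time. ∎

## 8 Conclusion

For $\mathrm{FO}(\approx)$, probabilistic team semantics describes multiteams whose scale is sufficiently *divisible*. Multiteams whose scale is merely sufficiently *large* retain arithmetic information, recorded by the period. On counting structures this information is exactly the order of an element in an FPC-definable abelian group. A single marginal identity atom thus yields a polynomial-time logic that reaches beyond linear algebra over finite fields.

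Our exact characterisation concerns sentences and uses the number sort. We do not characterise the limit semantics without that sort, although Theorems 6 and 12 apply there. We also leave open the limit semantics of probabilistic independence atoms. Their equations are quadratic, so the argument that the scales form an additive monoid no longer applies.

## References

1. M. Anderson, A. Dawar, B. Holm. Solving linear programs without breaking abstractions. *J. ACM* 62(6), 2015.
2. A. Atserias, A. Dawar, J. Ochremiak. On the power of symmetric linear programs. *J. ACM* 68(4), 2021.
3. C. Berkholz, M. Grohe. Linear Diophantine equations, group CSPs, and graph isomorphism. *SODA* 2017.
4. J. Brakensiek, V. Guruswami, M. Wrochna, S. Živný. The power of the combined basic linear programming and affine relaxation for promise constraint satisfaction problems. *SIAM J. Comput.* 49(6), 2020.
5. J.-Y. Cai, M. Fürer, N. Immerman. An optimal lower bound on the number of variables for graph identification. *Combinatorica* 12(4), 1992.
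6. A. Dawar, E. Grädel, M. Lichter. Limitations of the invertible-map equivalences. arXiv:2109.07218.
7. A. Durand, M. Hannula, J. Kontinen, A. Meier, J. Virtema. Approximation and dependence via multiteam semantics. *FoIKS* 2016. arXiv:1510.09040.
8. A. Durand, M. Hannula, J. Kontinen, A. Meier, J. Virtema. Probabilistic team semantics. *FoIKS* 2018. arXiv:1803.02180.
9. P. Galliani, L. Hella. Inclusion logic and fixed point logic. *CSL* 2013.
10. M. R. Garey, D. S. Johnson. *Computers and Intractability*. Freeman, 1979.
11. E. Grädel, R. Wilke. Logics with multiteam semantics. arXiv:2011.09834.
12. E. Grädel, W. Pakusa. Rank logic is dead, long live rank logic! *J. Symb. Log.* 84(1), 2019.
13. J. E. Graver, W. B. Jurkat. The module structure of integral designs. *J. Combin. Theory Ser. A* 15, 1973.
14. M. Hannula, J. Virtema. Tractability frontiers in probabilistic team semantics and existential second-order logic over the reals. *Ann. Pure Appl. Logic* 173, 2022. arXiv:2012.12830.
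15. M. Lichter. Separating rank logic from polynomial time. *LICS* 2021. arXiv:2104.12999.
16. M. Lichter, B. Pago. Limitations of affine integer relaxations for solving constraint satisfaction problems. arXiv:2407.09097.
17. A. Ó Conghaile. Cohomology in constraint satisfaction and structure isomorphism. *MFCS* 2022.
18. M. Otto. *Bounded Variable Logics and Counting*. Lecture Notes in Logic 9, Springer, 1997.
19. L. Reid, L. G. Roberts. Monomial subrings in arbitrary dimension. *J. Algebra* 236, 2001. (The cone-and-lattice principle behind Theorem 6, in the form of seminormalisation of affine monoids.)
20. A. Schrijver. *Theory of Linear and Integer Programming*. Wiley, 1986.
21. G. S. Tseitin. On the complexity of derivation in propositional calculus. *Studies in Constructive Mathematics and Mathematical Logic, Part II*, 1968. (The origin of the flow equations used for $\mathfrak T_{q,c}$.)
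22. J. Väänänen. *Dependence Logic*. Cambridge University Press, 2007.
23. R. M. Wilson. The necessary conditions for t-designs are sufficient for something. *Utilitas Math.* 4, 1973.
24. M. Yannakakis. Expressing combinatorial optimization problems by linear programs. *J. Comput. Syst. Sci.* 43(3), 1991.
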